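\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\new{}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
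\newcommand{\sK}{\mathsf{K}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\Sample}{\mathrm{Sample}}

\begin{document}

\title[Sampling robust Gibbs measures at every temperature]{Sampling distributionally robust Gibbs measures at every temperature under negative curvature of bounded trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of sampling the Gibbs measure, at inverse temperature $\beta$, of a non-convex distributionally robust optimisation problem with weight decay $\eta_1$. The general bounds for Langevin algorithms are exponential in $\beta$. We assume that the loss has a bounded gradient, that at each data point its negative curvature beyond $\eta_1/2$ is bounded by a known matrix of trace at most $\kappa\eta_1$, and that nearly worst-case distributions can be computed. When $\kappa$, $\eta_1$ and the gradient bound are fixed, we sample within total variation $\eps$, and estimate the normalising constant, with a number of worst-case computations that is polynomial in $\beta$ and $1/\eps$ and polylogarithmic in the dimension. The non-convex directions may rotate with the parameter and span the whole space, and nothing is assumed about modes or energy barriers. The exponent of $\beta$ grows linearly in $\kappa$, which we show to be necessary. Algorithms that only evaluate the robust objective and its gradient need exponentially many evaluations, already for $\kappa=4$. For regression with a fixed-size sigmoid network and an empirical reference law on a bounded convex domain, the whole procedure reduces to polynomially many convex programmes, in every input dimension and at every level of model uncertainty.
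\end{abstract}

\maketitle

\section{Introduction}

Fix a compact set $\Xi\subseteq\R^m$, a reference law $\mu_0\in\mathcal P(\Xi)$, a transport cost $d_c$, constants $\eta_1,\eta_2>0$, and a loss $U:\R^d\times\Xi\to\R$ which need not be convex. These define the distributionally robust optimisation (DRO) problem
\begin{equation}\label{eq:dro}
\text{minimise}\quad u(\theta):=\sup_{\mu\in\mathcal P(\Xi)}\left(\int_\Xi U(\theta,x)\,\dee\mu(x)-\frac{d_c^2(\mu_0,\mu)}{2\eta_2}\right)+\frac{\eta_1}{2}|\theta|^2 .
\end{equation}
Langevin methods approach such a problem through its Gibbs measure
\begin{equation}\label{eq:gibbs}
\Pi_\beta(\dee\theta)\propto e^{-\beta u(\theta)}\,\dee\theta .
\end{equation}
For large $\beta$, a draw from $\Pi_\beta$ nearly minimises $u$. For moderate $\beta$, the measure is a robust analogue of a Bayesian posterior.

Our aim is to construct a random vector whose law is within total variation $\eps$ of $\Pi_\beta$, at a cost that is \emph{polynomial} in $\beta$, $1/\eps$ and $d$. This asks for more than global minimisation. Every significant mode has to be found, and each has to receive its correct mass, which depends on its width as well as on its depth.

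Transport-based DRO has a well-developed duality theory \cite{BDT,BM,MEK}. For non-convex losses, algorithms usually come with local guarantees \cite{DUC,LKMX,SNVD}, and a variational form of robust posterior sampling is studied in \cite{DRPS}. Our starting point is the global guarantee of Neufeld, Ng and Zhang \cite{NNZ}. They discretise $\Xi$, smooth the dual of \eqref{eq:dro}, and approximate the resulting Gibbs measure by stochastic gradient Langevin dynamics (SGLD) \cite{WT}. Their iteration bound is exponential in $\beta+d$, as are the underlying bounds for non-robust problems \cite{RRT,ZADS}; see \cite{KM,NRRV} for recent work in that setting. Log-Sobolev inequalities for Lipschitz perturbations of a Gaussian \cite{BP} remove $d$ from the exponent, but not $\beta$.

We replace the exponential dependence by a polynomial one under a trace condition on the negative curvature of $U$ (Assumption~\ref{ass:curv}). With $\kappa$ the trace bound in units of $\eta_1$, $K_\nabla$ a bound on $|\nabla_\theta U|$, and $R^2=\max\{1,\beta K_\nabla^2/\eta_1\}$, our algorithm solves the inner problem in \eqref{eq:dro} approximately at most
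\[
\big(R\log(3d)/\eps\big)^{O(1+\kappa)}
\]
times; see Theorem~\ref{thm:main} and Corollary~\ref{cor:dro}. It also estimates the normalising constant of \eqref{eq:gibbs}. Proposition~\ref{prop:lower} shows that the exponent must grow linearly in $\kappa$, and that $e^{\Omega(\beta)}$ evaluations are needed if only $u$ and $\nabla u$ are available.

Some structural assumption is unavoidable, since general non-log-concave sampling takes exponentially many queries in $d$ \cite{HZ}. Convex Lipschitz perturbations of a Gaussian can be sampled with a number of queries polylogarithmic in $d$ \cite{GLL}. Beyond convexity, there are polynomial bounds for mixtures of translates of a strongly log-concave density \cite{GLR}, and for chains with few slow modes that are started from samples of the target \cite{KLV}. A quasi-polynomial bound holds when the scores remain Lipschitz along the Ornstein--Uhlenbeck flow \cite{HZDMZ}. Eldan \cite{Eldan18} describes the structure of measures whose set of gradients has small Gaussian width, whereas in our setting this set can be a full ball.

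The closest results concern non-convexity confined to a \emph{fixed} subspace of low dimension, which can be covered by a grid. This idea is used by Vavasis \cite{Vav} for quadratic programming and by Koehler, Lee and Risteski \cite{KLR} for sampling Ising models. It does not apply to \eqref{eq:dro}. The worst-case law moves with $\theta$, and the non-convex directions of $u$ move with it, even for a single neuron (Remark~\ref{rem:rotate}). We are not aware of an earlier polynomial sampling bound that covers this situation.

The proof has two new ingredients. The first is an additional noise in the Langevin recursion, which is aligned with the current non-convex directions and is cooled geometrically. It yields a transport inequality for the target with a defect of order $\kappa\log R$. The second is a way to give the modes their correct masses: a particle filter proposes a Gaussian random walk, for which an exact importance weight is available. The remaining tools are known, and we credit them where they are used.

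As an application we treat regression with a sigmoid network of fixed size, which includes the example of \cite{NNZ}. There the inner problem can be solved without a grid on $\Xi$, so the total cost is polynomial in the input dimension too. Our results concern complexity. The exponents are far too large for practical use, and $\kappa$ is large when the weight decay is weak.

Section~\ref{sec:main} contains the assumptions, the algorithm and the main results, and Section~\ref{sec:app} the application. Section~\ref{sec:overview} derives the main results from a sequence of intermediate statements. The remaining proofs are in Sections~\ref{sec:p2}--\ref{sec:p4}.

\medskip
\noindent\textbf{Notation.}
We write $\gamma_a:=\mathcal N(0,aI_d)$ for $a\ge0$, and $\gamma:=\gamma_1$. Relative entropy is denoted by $\KL$, and the quadratic Wasserstein distance on $\mathcal P_2(\R^d)$ by $W_2$. A kernel $\sK$ acts on functions as $\sK F$ and on measures as $\mu\sK$. For a signed measure $\sigma$ we put $\|\sigma\|_+:=\sup_E\sigma(E)$. This functional is monotone and subadditive, and it does not increase under Markov kernels. For probability measures, $\|\mu-\nu\|_+$ is the total variation distance. Costs are counted with exact real arithmetic and exact Gaussian draws, and the constants in $O(\cdot)$ are absolute.

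\section{Assumptions and main results}\label{sec:main}

\subsection{Problem Statement}
Let $p\ge1$, and let $d_c(\mu_0,\mu)$ be the least value of $\E|X-X'|^p$ over couplings of $\mu_0$ and $\mu$. Denote the supremum in \eqref{eq:dro} by $\Psi(\theta)$, so that $u=\Psi+\frac{\eta_1}{2}|\cdot|^2$. Given $\beta>0$, we wish to sample from $\Pi_\beta$ and to estimate $\int e^{-\beta u}\,\dee\theta$.

\subsection{Assumptions}

\begin{assumption}\label{ass:lip}
The set $\Xi$ is compact, and $U$ is continuous and continuously differentiable in $\theta$, with $|\nabla_\theta U|\le K_\nabla$. We put $M_\Xi:=\max_{x\in\Xi}|x|$.
\end{assumption}

\begin{assumption}\label{ass:curv}
There are $\kappa\ge0$ and a Borel family of positive semidefinite matrices $A(x)$ such that, for every $x\in\Xi$, we have $\tr A(x)\le\kappa\eta_1$ and
\[
\theta\mapsto U(\theta,x)+\tfrac12\langle\theta,A(x)\theta\rangle+\tfrac{\eta_1}{4}|\theta|^2\quad\text{is convex.}
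\]
\end{assumption}

\begin{definition}\label{def:response}
Let $\mu_\theta$ attain the supremum in \eqref{eq:dro} up to an error $t\ge0$. A \emph{response of tolerance $t$} at $\theta$ consists of a number within $t$ of $\Psi(\theta)$, the vector $\int\nabla_\theta U(\theta,\cdot)\,\dee\mu_\theta$, and the matrix $\int A\,\dee\mu_\theta$. We take all three to be Borel functions of $\theta$.
\end{definition}

\begin{remark}
We add three comments.
\begin{enumerate}
\item Assumption~\ref{ass:curv} is one-sided. It places no upper bound on the Hessian, and it ignores negative curvature up to $\eta_1/2$.
\item The assumptions of \cite{NNZ}, where $\nabla_\theta U$ is $L_\nabla$-Lipschitz, imply ours with $\kappa=dL_\nabla/\eta_1$. The case of interest is that $\kappa$ does not grow with $d$, as in Section~\ref{sec:app}.
\item Computing a response means solving the inner problem. For a general loss this may need a grid on $\Xi$, as in \cite{NNZ}. The sampler itself does not use the form of the penalty.
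\end{enumerate}
\end{remark}

\subsection{Main Result}
We first isolate the property of $\Psi$ that the algorithm uses.

\begin{definition}\label{def:oracle}
Let $R\ge1$ and $\kappa,\delta\ge0$, and let $f:\R^d\to\R$ be $R$-Lipschitz. An \emph{$(R,\kappa,\delta)$-oracle} for $f$ is a Borel map $z\mapsto(\hat f(z),g(z),B(z))$ such that $|\hat f-f|\le\delta$, $|g|\le R$, $B\succeq0$, $\tr B\le\kappa$, and
\begin{equation}\label{eq:model}
f(z+v)\ge f(z)-\delta+\langle g(z),v\rangle-\tfrac12\langle v,B(z)v\rangle-\tfrac14|v|^2,\qquad z,v\in\R^d .
\end{equation}
We write $Z_f:=\int e^{-f}\dee\gamma$, $\pi_f:=Z_f^{-1}e^{-f}\gamma$ and $f_{w,a}(z):=f(w+\sqrt a\,z)$.
\end{definition}

\begin{remark}\label{rem:reduce}
The following two facts are proved in Section~\ref{sec:p2}.
\begin{enumerate}
\item Under Assumptions~\ref{ass:lip} and~\ref{ass:curv}, put
\begin{equation}\label{eq:f}
f(z):=\beta\Psi\big(z/\sqrt{\beta\eta_1}\big),\qquad R^2:=\max\{1,\beta K_\nabla^2/\eta_1\}.
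\end{equation}
Then $\Pi_\beta$ is the image of $\pi_f$ under $z\mapsto z/\sqrt{\beta\eta_1}$, and responses of tolerance $\delta/\beta$ give an $(R,\kappa,\delta)$-oracle for $f$.
\item For $w\in\R^d$ and $a\in(0,1]$, an $(R,\kappa,\delta)$-oracle for $f$ gives an $(R,a\kappa,\delta)$-oracle for $f_{w,a}$. If $\kappa\le1/16$ and $a\le8/9$, it gives an $(R,0,\delta)$-oracle.
\end{enumerate}
\end{remark}

The algorithm is built on the following Langevin recursion. Let $X_0$, $\chi_i$ and $\chi_i'$ be independent with law $\gamma$, and set
\begin{equation}\label{eq:sgld}
\bar X_i:=\frac{2-\lambda}{2+\lambda}X_{i-1}+\frac{\sqrt{8\lambda}}{2+\lambda}\chi_i,\qquad
X_i:=\bar X_i-\lambda g(\bar X_i)+\sqrt{2\lambda s_i}\,B(\bar X_i)^{1/2}\chi_i' .
\end{equation}
We denote by $\nu_f$ the law of $X_T$ for the choice
\begin{equation}\label{eq:schedule}
\lambda:=\frac1{8(\kappa+R^2)},\qquad T:=\lceil4\lambda^{-1}\log R\rceil,\qquad s_i:=4(1-\lambda/2)^{i-T}.
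\end{equation}

Fix $\eps\in(0,1/2]$, and let $L\ge1$ be the least integer with $(8/9)^{L-1}\kappa\le1/16$, so that $L=O(\log(2+\kappa))$. The algorithm is a recursive procedure $\Sample(f,l)$ with levels $l=0,\dots,L$. Put
\[
b:=\frac{LR\log(3d)}{\eps},\qquad \eps_l:=\eps b^{-18l},\qquad \kappa_l:=(8/9)^l\kappa\ \ (l<L),\qquad \kappa_L:=0 .
\]
At level $l<L$ we use \eqref{eq:schedule} with $\kappa_l$ in place of $\kappa$, together with the parameters
\begin{equation}\label{eq:par}
\begin{gathered}
\zeta:=\eps_{l+1},\qquad M:=eR^{4\kappa_l},\qquad n:=\lceil R^2\rceil,\qquad J:=\lceil\log_2((d+R^2)/\zeta)\rceil,\\
N_1:=\Big\lceil\frac{2M}{\zeta^3}\Big\rceil,\qquad N_2:=\Big\lceil\frac{e^7M^3}{\zeta^5}\Big\rceil,\qquad \tau:=\frac{\eps_l}{100nN_1N_2},\qquad N_3:=\big\lceil(16/\tau^2)^3\big\rceil .
\end{gathered}
\end{equation}
For $a\in(0,1]$, the \emph{refreshing kernel} $\hat\sP_{w,a}(z,\cdot)$ draws $z'\sim\mathcal N(z,8aI_d)$ and returns
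\begin{equation}\label{eq:refresh}
z'/9+\sqrt{8a/9}\ \Sample\big(f_{w+z'/9,\,8a/9},\,l+1\big).
\end{equation}
We let $\hat\sP_{w,0}$ be the identity.

The output is assembled from $n$ increments $\xi_j$, with partial sums $w_j:=\xi_1+\dots+\xi_j$. Put $a_j:=1-j/n$ and, for $1\le j\le n$,
\begin{equation}\label{eq:q}
\sE_j(z,\cdot):=\mathcal N\Big(\frac{a_j}{a_{j-1}}z,\frac{a_j}{na_{j-1}}I_d\Big),\qquad
q_j(z,\xi):=\frac{e^{-f(w_{j-1}+\xi+z)}}{h_j(z)},
\end{equation}
where $h_j(z):=\int e^{-f(w_{j-1}+\xi+z)}\,\dee\gamma_{1/n}(\xi)$. If $Y\sim\gamma_{a_j}$ and $\xi\sim\gamma_{1/n}$ are independent, then $\sE_j(z,\cdot)$ is the law of $Y$ given $Y+\xi=z$.

\begin{algo}[$\Sample(f,l)$]\label{alg}
The input is an $(R,\kappa_l,\delta)$-oracle for $f$.
\begin{enumerate}[label=\arabic*.]
\item If $l=L$, run \eqref{eq:sgld} with $B=0$ and $\lambda=\eps_L^2/(8R^2)$. Return $\bar X_i$, where $i$ is uniform on $\{1,\dots,\lceil16R^4/\eps_L^4\rceil\}$.
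\item If $l<L$, make $N_1$ independent runs. A run starts from $w_0:=0$ and $\hat\pi_0:=\nu_f\hat\sP_{0,1}$, and performs the following steps for $j=1,\dots,n$.
\begin{enumerate}[label=(\alph*)]
\item Draw particles $Y_1,\dots,Y_{N_2}$ independently from $\hat\pi_{j-1}\sE_j$.
\item Put $\hat\varphi_j:=N_2^{-1}\sum_iq_j(Y_i,\cdot)$, draw $\xi_j$ from $\hat\varphi_j\gamma_{1/n}$, and set $w_j:=w_{j-1}+\xi_j$.
\item Put $\displaystyle\hat\pi_j:=\sum_i\frac{q_j(Y_i,\xi_j)}{N_2\hat\varphi_j(\xi_j)}\,\hat\sP^J_{w_j,a_j}(Y_i,\cdot)$.
\end{enumerate}
The run ends with the point $w_n$ and the weight $W:=e^{-f(w_n)}/\prod_j\hat\varphi_j(\xi_j)$.
\item Return the point of one run, selected with probability proportional to its weight. Record the average weight $\hat Z$.
\end{enumerate}
Steps 2 and 3 as written form the \emph{ideal version} of level $l$. The algorithm carries them out with three replacements. It uses $\hat f$ for the values of $f$. It estimates each $h_j(Y_i)$ by an average over $N_3$ draws from $\gamma_{1/n}$. In (b), it picks $i$ uniformly and selects one of $N_3$ fresh draws $\xi\sim\gamma_{1/n}$ with probability proportional to $e^{-\hat f(w_{j-1}+\xi+Y_i)}$.
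\end{algo}

\begin{remark}
Each part of the algorithm has a separate task. The recursion \eqref{eq:sgld} places particles in every significant mode, though in the wrong proportions. The refreshing kernel stops the population from degenerating. It can be simulated at the next level because conditioning on $z'$ multiplies $\kappa$ by $8/9$. The weight $W$ then corrects the proportions.
\end{remark}

\begin{theorem}\label{thm:main}
There are absolute constants $C,C'$ with the following property. Let $\eps\in(0,1/2]$, $R\ge1$, $\kappa\ge0$, and
\[
N_\star:=R^{C\kappa}\,b^{CL^2}\le\big(R\log(3d)/\eps\big)^{C'(1+\kappa)} .
\]
Let $f$ be $R$-Lipschitz with an $(R,\kappa,\delta)$-oracle, where $\delta\le1/N_\star$. Then $\Sample(f,0)$ uses at most $N_\star$ oracle calls and $O(d^3N_\star)$ other operations, and its output $X$ satisfies
\[
\|\mathrm{Law}(X)-\pi_f\|_+\le\eps .
\]
Moreover, $|\hat Z/Z_f-1|\le\eps$ with probability at least $3/4$.
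\end{theorem}

\begin{corollary}\label{cor:dro}
Let Assumptions~\ref{ass:lip} and~\ref{ass:curv} hold, let $\beta>0$ and $\eps\in(0,1/2]$, and define $R$ by \eqref{eq:f}. From at most $N_\star$ responses of tolerance $1/(\beta N_\star)$, Algorithm~\ref{alg} produces
\begin{enumerate}
\item a random vector $\hat\theta$ with $\|\mathrm{Law}(\hat\theta)-\Pi_\beta\|_+\le\eps$;
\item an estimate of $\int e^{-\beta u}\,\dee\theta$ whose relative error is at most $\eps$ with probability at least $3/4$;
\item the estimator $\hat\theta^\circ:=\hat\theta\,\one_{\{|\hat\theta|\le2K_\nabla/\eta_1\}}$, whose expected excess risk satisfies
\[
\E[u(\hat\theta^\circ)]-\inf u\le\frac{12+2d\log(2dR^2)}{\beta}+\frac{5K_\nabla^2\eps}{\eta_1}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Both results are proved in Section~\ref{sec:final}.
\end{proof}

The next proposition concerns randomised algorithms whose output is within total variation $1/2$ of $\Pi_\beta$ on every problem that satisfies Assumptions~\ref{ass:lip} and~\ref{ass:curv} with $K_\nabla=2$, $\eta_1=\eta_2=1$, and the stated values of $d$ and $\kappa$.

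\begin{proposition}\label{prop:lower}
Every such algorithm obeys the following worst-case bounds.
\begin{enumerate}
\item Let $\kappa\ge2$ and $d=\lfloor\kappa/2\rfloor$. There is $c_\kappa>0$ such that, for all large $\beta$, at least $c_\kappa\beta^{d/4}$ responses are needed, even if they are exact.
\item Let $\kappa=4$ and $d=\lceil\beta\rceil$. If the algorithm only evaluates $u$ and $\nabla u$, then, for all large $\beta$, at least $\frac14e^{\beta/1152}-1$ evaluations are needed.
\end{enumerate}
\end{proposition}

\begin{proof}
See Section~\ref{sec:p2}.
\end{proof}

\section{Application}\label{sec:app}

We regard $x\in\Xi$ as a feature vector $\bar x:=(x_1,\dots,x_{m-1},1)$ with a label $x_m$. Consider a network with $k$ sigmoid units in its first layer and $k'$ further parameters. Its loss has the form
\begin{equation}\label{eq:net}
U(\theta,x):=\Phi\big(\sigma(\Theta\bar x),\vartheta,x_m\big),\qquad\theta=(\Theta,\vartheta)\in\R^{k\times m}\times\R^{k'},
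\end{equation}
where $\sigma(t):=1/(1+e^{-t})$ acts on each coordinate. We assume that $\Phi$ is $C^2$ on $[0,1]^k\times\R^{k'}\times[-M_\Xi,M_\Xi]$, and that its gradient and Hessian have norm at most $C_\Phi$. The regression model of \cite[Section~3]{NNZ} is the case $k=1$, $k'=0$, with the squared loss.

\begin{proposition}\label{prop:net}
Let $\Xi$ be compact. The loss \eqref{eq:net} satisfies Assumptions~\ref{ass:lip} and~\ref{ass:curv} with
\[
K_\nabla=C_\Phi\sqrt{1+M_\Xi^2},\qquad\kappa=2C_\Phi\big(k(1+M_\Xi^2)+k'\big)/\eta_1 .
\]
Suppose also that $\Xi$ is convex and that $\mu_0$ has $N_0$ atoms. For $t>0$ put $Q:=\lceil(1+2M_\Xi)C_\Phi\sqrt{k+1}/t\rceil^{k+1}$. A response of tolerance $t$ can be computed from at most $N_0Q$ Euclidean projections, each onto the intersection of $\Xi$ with at most $2k+2$ half-spaces, and one convex quadratic programme in at most $N_0Q$ variables.
\end{proposition}

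\begin{proof}
See Section~\ref{sec:p3}.
\end{proof}

Neither $K_\nabla$ nor $\kappa$ depends on $m$ except through $M_\Xi$. Corollary~\ref{cor:dro} therefore gives the following.

\begin{corollary}
Fix $k$, $k'$, $C_\Phi$, $M_\Xi$ and $\eta_1$. Let $\Xi$ be convex and compact, and let $\mu_0$ have $N_0$ atoms. Uniformly in $p\ge1$ and $\eta_2>0$, one can sample $\Pi_\beta$ within total variation $\eps$ by solving convex programmes whose number and size are polynomial in $m$, $N_0$, $1+\beta$ and $1/\eps$. Expected excess risk $\eps$ is attained in the same way, with number and size polynomial in $m$, $N_0$ and $1/\eps$. If $\Xi$ is a box, all these programmes are quadratic.
\end{corollary}

\begin{remark}\label{rem:rotate}
The non-convexity of $u$ is not confined to a fixed subspace of low dimension. Take the single neuron with squared loss, let $\Xi$ be the unit ball of $\R^{m-1}\times\{0\}$, and let $\mu_0=\delta_0$, $\eta_1=10^{-2}$ and $\eta_2=10$. For every unit vector $v$ with zero bias coordinate,
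\[
u(v)\ge\sigma(1)^2-\tfrac1{20}>0.48,\qquad \tfrac9{10}u(0)+\tfrac1{10}u(10v)\le\tfrac9{10}\cdot\tfrac14+\tfrac1{10}\cdot\tfrac32=0.375 .
\]
Thus $u$ is non-convex along every direction of a hyperplane, although $\kappa$ is an absolute constant.
\end{remark}

\section{Proof Overview of Main Results}\label{sec:overview}

The proof has three steps. We first derive a transport inequality from \eqref{eq:sgld}. We then deduce that $\nu_f$ covers the target and that the refreshing kernel quickly forgets most of its starting point. Finally, we use these two facts to bound the weights. The intermediate statements are proved in Section~\ref{sec:p4}.

In Sections~\ref{sec:transport} and~\ref{sec:forget}, $f$ has an $(R,\kappa,\delta)$-oracle with $\delta\le1/4$, and we write $\pi:=\pi_f$ and $M:=eR^{4\kappa}$.

\subsection{A Transport Inequality with a Defect}\label{sec:transport}
Following Durmus, Majewski and Miasojedow \cite{DMM}, we measure the progress of one step by the Wasserstein distance to a comparison law $\rho$. Negative curvature can increase this distance. We cancel the increase by shifting the additional noise, and pay for the shift in relative entropy.

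\begin{lemma}\label{lem:step}
Let $0<\lambda\le1$, $8\lambda\kappa\le1$ and $s>0$. Let $\mathsf U$ be the kernel of one step of \eqref{eq:sgld} with $s_i=s$. Let $\mu\in\mathcal P_2(\R^d)$, and let $\bar\mu$ be its image under the first half-step. Suppose that $\KL(\mu|\nu)$ and $\KL(\rho|\pi)$ are finite. Then there is $\mu^+\in\mathcal P_2(\R^d)$ such that
\begin{multline*}
2s\big[\KL(\mu^+|\nu\mathsf U)-\KL(\mu|\nu)\big]+W_2^2(\mu^+,\rho)\\
\le(1-\lambda/2)W_2^2(\mu,\rho)+2\lambda\big[\KL(\rho|\pi)-\KL(\bar\mu|\pi)+\delta+\lambda R^2+s\kappa\big].
\end{multline*}
If $\kappa=0$, one can take $\mu^+=\mu\mathsf U$.
\end{lemma}

\begin{proposition}\label{prop:transport}
For every probability measure $\rho$ with $\KL(\rho|\pi)<\infty$ there is a probability measure $\mu$ such that
\[
\KL(\mu|\nu_f)+\tfrac18W_2^2(\mu,\rho)\le\log M+\tfrac12\KL(\rho|\pi).
\]
\end{proposition}

The same lemma handles the last level of the recursion, where the argument is that of \cite{DMM}.

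\begin{corollary}\label{cor:base}
If $\kappa=0$ and $\delta\le\eps_L^2/2$, then the output of Step~1 of Algorithm~\ref{alg} is within total variation $\eps_L$ of $\pi$.
\end{corollary}

\subsection{Covering and Forgetting}\label{sec:forget}
Define the Markov kernels
\[
\sH(z,\cdot):=\mathcal N(z,8I_d),\qquad \sG(z',\cdot)\propto e^{-f}\,\mathcal N\big(z'/9,\tfrac89I_d\big),\qquad\sP:=\sH\sG .
\]
If $z\sim\pi$ and $z'\sim\sH(z,\cdot)$, then $\sG(z',\cdot)$ is the law of $z$ given $z'$. Hence $\pi\sP=\pi$. The kernel $\sP$ is the proximal sampler of Lee, Shen and Tian \cite{LST}, with a large step. In \eqref{eq:refresh} we simulate $\sG$ recursively; a related recursion is used for score estimation in \cite{HZDMZ}.

Duality, in the manner of \cite{BGL}, and the Gaussian case of Wang's Harnack inequality \cite{Wang} turn Proposition~\ref{prop:transport} into a norm inequality.

\begin{proposition}\label{prop:hyper}
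For every Borel function $F\ge0$,
\[
\|\sH F\|_{L^4(\pi)}^2\le M\int F^2\,\dee(\nu_f\sH).
\]
\end{proposition}

\begin{lemma}\label{lem:forget}
Let $\zeta\in(0,1)$, $c:=\zeta/M$, and let $J$ be as in \eqref{eq:par}. Let $\hat\sG$ be a Markov kernel with $\|\hat\sG(z,\cdot)-\sG(z,\cdot)\|_+\le\zeta$ for all $z$, and put $\hat\sP:=\sH\hat\sG$.
\begin{enumerate}
\item We have $\|c\pi-\nu_f\hat\sP\|_+\le2c\zeta$.
\item There is a sub-Markov kernel $\sK\le\hat\sP^J$ such that $\pi\sK\le\pi$, $\pi\sK(\R^d)\ge1-2J\zeta$, and
\[
\Big\|\frac{\dee\sK(z,\cdot)}{\dee\pi}\Big\|_{L^2(\pi)}\le\frac{eM}{\zeta}\qquad\text{for all }z .
\]
\end{enumerate}
\end{lemma}

Part (ii) does not say that the chain mixes. It says that, from a typical starting point, the chain spreads over a polynomial fraction of the target. Polynomially many starting points therefore reproduce the target. This is the principle behind the data-based initialisation of \cite{KLV}.

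\subsection{Weighing the Modes}
Revealing the increments $\xi_j$ one at a time is a discrete form of Eldan's stochastic localisation \cite{Eldan13}, which was used for sampling in \cite{EMS}. Steps (a) and (c) form a particle filter \cite{DM} for the sum of the remaining increments.

\begin{proposition}\label{prop:filter}
Let $l<L$ and $\delta\le1/4$. Suppose that $\Sample(\cdot,l+1)$ has total variation error at most $\zeta$ on every admissible input. Then a run of the ideal version of level $l$ satisfies, for all bounded Borel $F$,
\[
\E[WF(w_n)]=Z_f\int F\,\dee\pi_f,\qquad \E\Big[\frac W{Z_f}\one_{\{W/Z_f>2M/\zeta\}}\Big]\le10nJ\zeta .
\]
\end{proposition}

The next lemma is the truncation argument for importance sampling of Chatterjee and Diaconis \cite{CD}.

\begin{lemma}\label{lem:is}
Let $(X,W)$ satisfy $W>0$ and $\E[WF(X)]=Z\int F\,\dee\rho$ for all bounded Borel $F$, where $\rho$ is a probability measure. Take $N$ independent copies, let $\hat Z$ be their average weight, and select one point $\hat X$ with probability proportional to its weight. For $\Lambda>0$ put
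\[
\Delta:=2\,\E\big[(W/Z)\one_{\{W/Z>\Lambda\}}\big]+\sqrt{\Lambda/N}.
\]
Then $\E|\hat Z/Z-1|\le\Delta$ and $\|\mathrm{Law}(\hat X)-\rho\|_+\le2\Delta$.
\end{lemma}

\begin{lemma}\label{lem:impl}
Let $l<L$ and $\delta\le\tau$. Level $l$ and its ideal version can be coupled so that, with probability at least $1-\eps_l/4$, they return the same point and their values of $\log\hat Z$ differ by at most $\eps_l/20$.
\end{lemma}

\subsection{Proof of Main Results in Section~\ref{sec:main}}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parameters.} The number $b$ is at least each of $2R$, $2\log(3d)$, $1/\eps$ and $L$. Hence, at every level, $n\le b^2$ and
\[
J\le1+\log_2(1/\eps)+\log_2(2dR^2)+18L\log_2b\le21b^2 .
\]
Since $b\ge2$, this gives $640nJ\le b^{18}$, that is,
\begin{equation}\label{eq:small}
nJ\zeta\le\eps_l/640 .
\end{equation}
From \eqref{eq:schedule}, \eqref{eq:par} and $\kappa\le(9/8)^L$ we also obtain
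\begin{equation}\label{eq:sizes}
nJN_1N_2+1/\tau\le R^{16\kappa_l}b^{O(L)},\qquad N_3+T\le R^{96\kappa}b^{O(L)} .
\end{equation}
So for large $C$, the condition $\delta\le1/N_\star$ implies $\delta\le\eps_L^2/2$, and $\delta\le\tau$ at every level.

\emph{Accuracy.} By Remark~\ref{rem:reduce}(ii), every call made in \eqref{eq:refresh} has an admissible input. We show by backward induction that level $l$ has total variation error at most $\eps_l$. For $l=L$ this is Corollary~\ref{cor:base}. Suppose that it holds for $l+1$. We apply Lemma~\ref{lem:is} to the ideal version of level $l$, with $\Lambda=2M/\zeta$. By Proposition~\ref{prop:filter} and \eqref{eq:small},
\[
\Delta\le20nJ\zeta+\zeta\le\eps_l/16 .
\]
By Lemma~\ref{lem:impl}, the error of level $l$ is at most $\eps_l/8+\eps_l/4$, which completes the induction.

At level $0$, Markov's inequality shows that the ideal $\hat Z$ has relative error at most $\eps/2$ with probability at least $7/8$. The coupling fails with probability at most $1/8$. Outside these two exceptional events,
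\[
1-\eps\le(1-\eps/2)e^{-\eps/20}\le\hat Z/Z_f\le(1+\eps/2)e^{\eps/20}\le1+\eps .
\]

\emph{Cost.} Let $\mathcal C_l$ be the largest number of oracle calls made by level $l$. Then $\mathcal C_L\le b^{O(L)}$ and
\[
\mathcal C_l\le nN_1N_2\,\big(J\mathcal C_{l+1}+T+2N_3+2\big).
\]
Since $\sum_l\kappa_l\le9\kappa$, the bounds \eqref{eq:sizes} give $\mathcal C_0\le R^{240\kappa}b^{O(L^2)}$. Each step of \eqref{eq:sgld} takes $O(d^3)$ operations, since $B^{1/2}$ can be replaced by a Cholesky factor. The weighted selections are absorbed by enlarging $C$. The upper bound on $N_\star$ follows from $L^2\log(2L)=O(1+\kappa)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dro}]
Take $f$ from \eqref{eq:f} and put $\hat\theta:=X/\sqrt{\beta\eta_1}$. The integral $\int e^{-\beta u}\,\dee\theta$ is $Z_f$ times an explicit Gaussian constant. So (i) and (ii) follow from Remark~\ref{rem:reduce}(i) and Theorem~\ref{thm:main}.

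For (iii), let $V$ be $f+\frac12|\cdot|^2$ minus its minimum, and let $\omega_d$ be the volume of the unit ball. We have
\[
V(z)\ge\max\{0,\tfrac12|z|^2-R|z|\}\ge|z|/R-4,
\]
so $\int e^{-V/2}\,\dee z\le e^2(2R)^d\,d!\,\omega_d$. A minimiser $z^*$ satisfies $|z^*|\le2R$, so $V\le4$ on the ball of radius $1/R$ around it. Thus $\int e^{-V}\,\dee z\ge e^{-4}R^{-d}\omega_d$. By Jensen's inequality,
\[
\beta\int(u-\inf u)\,\dee\Pi_\beta=\int V\,\dee\pi_f\le2\log\frac{\int e^{-V/2}\,\dee z}{\int e^{-V}\,\dee z}\le12+2d\log(2dR^2).
\]
Since $u(\theta)\ge u(0)$ for $|\theta|>2K_\nabla/\eta_1$, the truncation does not increase $u$. After truncation, $u-\inf u$ takes values in $[0,5K_\nabla^2/\eta_1]$. Now (iii) follows from (i).
\end{proof}

\section{Proof of Statements in Section~\ref{sec:main}}\label{sec:p2}

\subsection*{Proof of Remark~\ref{rem:reduce}}
(i) The function $\Psi$ is a finite supremum of $K_\nabla$-Lipschitz functions, so $f$ is $R$-Lipschitz. The claim about $\Pi_\beta$ is a change of variables. Let $\bar g$ and $\bar A$ be the vector and the matrix of a response at $\theta$. We use $\mu_\theta$ as a competitor at $\theta+v$ and apply Assumption~\ref{ass:curv} under the integral. This gives
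\[
\Psi(\theta+v)\ge\Psi(\theta)-\delta/\beta+\langle\bar g,v\rangle-\tfrac12\langle v,\bar Av\rangle-\tfrac{\eta_1}4|v|^2 .
\]
After rescaling, this is \eqref{eq:model} with $g=\sqrt{\beta/\eta_1}\,\bar g$ and $B=\bar A/\eta_1$.

(ii) Evaluate $(\hat f,\sqrt a\,g,aB)$ at $w+\sqrt a\,z$. If $\kappa\le1/16$ and $a\le8/9$, the two rescaled quadratic terms in \eqref{eq:model} sum to at most $\frac89(\frac1{32}+\frac14)|v|^2=\frac14|v|^2$. The matrix can then be replaced by zero. \qed

\subsection*{Proof of Proposition~\ref{prop:lower}}
Both parts use the hidden-well argument of \cite{NY}. Suppose that a family of problems, indexed by a random $v$, gives the same answers as one fixed problem outside closed sets $E_v$. Suppose also that the Gibbs measure of problem $v$ gives $E_v$ mass at least $3/4$, and that each fixed point lies in $E_v$ with probability at most $t$. Run an algorithm with $N$ queries on the fixed problem. Its queries and its output meet $E_v$ with probability at most $(N+1)t$. When they do not, the run on problem $v$ is identical and ends outside $E_v$. An error of at most $1/2$ for every $v$ therefore forces
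\begin{equation}\label{eq:needle}
(N+1)t\ge1/4 .
\end{equation}

(i) Let $\Xi=\{0\}$ and $r:=\beta^{-1/4}$. For large $\beta$, the unit ball contains at least $c_dr^{-d}$ disjoint closed balls $E_v$ of radius $r$, where $c_d>0$. Choose the centre $v$ uniformly among them, and put
\[
U(\theta,0):=\tfrac12(|\theta|-1)_+^2-\tfrac12|\theta|^2-\psi(\theta-v),\qquad\psi(z):=\tfrac{r^2}8\big(1-|z|^2/r^2\big)_+^2 .
\]
The gradient of $U$ is Lipschitz and bounded by $2$, and $\nabla^2U\succeq-2I_d$ almost everywhere. So Assumption~\ref{ass:curv} holds with $A=2I_d$. We have $u(\theta)=\frac12(|\theta|-1)_+^2-\psi(\theta-v)$. The integral of $e^{-\beta u}$ outside $E_v$ stays bounded as $\beta\to\infty$. The integral over $E_v$ is at least $\omega_d(r/2)^de^{\sqrt\beta/16}$, which tends to infinity. Now \eqref{eq:needle} applies with $t=r^d/c_d$.

(ii) Let $\Xi$ consist of the origin and the unit sphere of $\R^d$, let $\mu_0=\delta_0$, and let $v$ be uniform on the sphere. Put $\phi(t):=\int_{-\infty}^t\min\{1,4(s-\frac14)_+\}\,\dee s$ and
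\[
U(\theta,0):=-\phi(\langle v,\theta\rangle),\qquad U(\theta,x):=\langle\theta,x\rangle-5\quad\text{for }|x|=1 .
\]
Our assumptions hold with $A(0)=4vv^{\top}$ and $A=0$ on the sphere. Moving mass $a$ to the sphere has transport cost $a$. Writing $\phi$ for $\phi(\langle v,\theta\rangle)$, we obtain
\[
u(\theta)=\tfrac12|\theta|^2-\phi+\max_{0\le a\le1}\big\{a(\phi+|\theta|-5)-\tfrac12a^2\big\}.
\]
Let $E_v:=\{|\theta|\le6,\ \langle v,\theta\rangle\ge1/4\}$. Outside $E_v$, either $\phi=0$ or the maximum is attained at $a=1$. There $u$ agrees with the function obtained by setting $\phi\equiv0$, and so $u\ge\frac12|\theta|^2$.

For $|\theta|\le5/2$ the maximum is attained at $a=0$, because $\phi\le|\theta|$. Since $\phi(t)\ge t-\frac38$, we get $u\le\frac12|\theta-v|^2-\frac18$ on this ball. The law $\mathcal N(v,I_d/\beta)$ gives $E_v\cap\{|\theta|\le5/2\}$ a mass tending to one, as $d=\lceil\beta\rceil$. Hence $\Pi_\beta(E_v)\to1$. Finally, a fixed point lies in $E_v$ with probability at most $\exp(-d/(2\cdot24^2))$, by the bound on spherical caps in \cite[Lemma~2.2]{Ball}. The claim follows from \eqref{eq:needle}. \qed

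\section{Proof of Statements in Section~\ref{sec:app}}\label{sec:p3}

\subsection*{Proof of Proposition~\ref{prop:net}}
The linear map $T_x\theta:=(\Theta\bar x,\vartheta)$ has norm at most $\sqrt{1+M_\Xi^2}$, and $\tr(T_x^\top T_x)=k|\bar x|^2+k'$. Since $|\sigma'|,|\sigma''|\le1$, the function $(a,\vartheta)\mapsto\Phi(\sigma(a),\vartheta,x_m)$ has gradient bounded by $C_\Phi$ and Hessian bounded by $2C_\Phi$. The first claim follows with $A(x):=2C_\Phi T_x^\top T_x$.

Fix $\theta$, and cover $[0,1]^k\times[-M_\Xi,M_\Xi]$ by $Q$ closed boxes of diameter at most $t/C_\Phi$. Let $\Xi_h$ be the set of $x\in\Xi$ for which $(\sigma(\Theta\bar x),x_m)$ lies in box $h$. As $\sigma$ is monotone, $\Xi_h$ is the intersection of $\Xi$ with at most $2k+2$ half-spaces. On this set $U(\theta,\cdot)$ varies by at most $t$.

For each atom $x^i$ of $\mu_0$ and each non-empty $\Xi_h$, let $x^{ih}$ be the projection of $x^i$ onto $\Xi_h$. Consider the programme
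\[
\text{maximise}\quad\sum_{i,h}r_{ih}U(\theta,x^{ih})-\frac1{2\eta_2}\Big(\sum_{i,h}r_{ih}|x^i-x^{ih}|^p\Big)^2
\]
over $r\ge0$ with $\sum_hr_{ih}=\mu_0(\{x^i\})$. Every feasible $r$ is a transport plan, so the value is at most $\Psi(\theta)$. Conversely, take any plan, assign each point of $\Xi$ to the first $\Xi_h$ containing it, and redirect the mass sent from $x^i$ to $\Xi_h$ to the point $x^{ih}$. The transport cost does not increase, and the loss changes by at most $t$. So the value is at least $\Psi(\theta)-t$. This value and the law $\sum r_{ih}\delta_{x^{ih}}$, with $r$ the maximiser of least norm, give the response. \qed

\section{Proof of Statements in Section~\ref{sec:overview}}\label{sec:p4}

Besides the elementary properties of relative entropy, we use three known facts. The first is Talagrand's inequality \cite{Tal},
\begin{equation}\label{eq:T2}
W_2^2(\rho,\gamma)\le2\KL(\rho|\gamma).
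\end{equation}
The second is Gaussian concentration \cite[Theorem~5.5]{BLM}: if $F$ is $r$-Lipschitz, then
\begin{equation}\label{eq:conc}
\log\int e^F\,\dee\gamma_a\le\int F\,\dee\gamma_a+\tfrac12ar^2 .
\end{equation}
The third concerns the Ornstein--Uhlenbeck flow $\mu_t$, the law of $e^{-t}X+\sqrt{1-e^{-2t}}\chi$ for independent $X\sim\mu\in\mathcal P_2(\R^d)$ and $\chi\sim\gamma$. By \cite[Chapter~11]{AGS}, $\KL(\mu_t|\gamma)$ is non-increasing, and for almost every $t>0$
\[
\frac{\dee}{\dee t}W_2^2(\mu_t,\rho)+W_2^2(\mu_t,\rho)\le2\big[\KL(\rho|\gamma)-\KL(\mu_t|\gamma)\big].
\]
We multiply by $e^t$ and integrate up to the time at which $e^{-t}=(2-\lambda)/(2+\lambda)$. In the notation of Lemma~\ref{lem:step}, this gives
\begin{equation}\label{eq:evi}
(1+\lambda/2)W_2^2(\bar\mu,\rho)\le(1-\lambda/2)W_2^2(\mu,\rho)+2\lambda\big[\KL(\rho|\gamma)-\KL(\bar\mu|\gamma)\big].
\end{equation}

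\subsection*{Proof of Lemma~\ref{lem:step}}
Since $\pi$ has Gaussian tails, $\rho\in\mathcal P_2(\R^d)$. Let $(X,Y)$ be an optimal coupling of $\bar\mu$ and $\rho$, and write $v:=X-Y$, $g:=g(X)$ and $B:=B(X)$. Given $(X,Y)$, let $\chi$ be Gaussian with mean $-\sqrt{2\lambda/s}\,B^{1/2}v$ and covariance $I_d$. Define $\mu^+$ as the law of
\[
X^+:=X-\lambda g+\sqrt{2\lambda s}\,B^{1/2}\chi .
\]
If $\kappa=0$, this law is $\mu\mathsf U$. In general, data processing, the chain rule and convexity of relative entropy give
\begin{equation}\label{eq:cost}
2s\big[\KL(\mu^+|\nu\mathsf U)-\KL(\mu|\nu)\big]\le2\lambda\,\E\langle v,Bv\rangle .
\end{equation}
We have $|g+2Bv|^2\le2R^2+8\kappa\langle v,Bv\rangle$ and $8\lambda\kappa\le1$. Therefore
\begin{align*}
\E\big[|X^+-Y|^2\,\big|\,X,Y\big]&=|v-\lambda(g+2Bv)|^2+2\lambda s\tr B\\
&\le|v|^2-2\lambda\langle g,v\rangle-3\lambda\langle v,Bv\rangle+2\lambda(\lambda R^2+s\kappa).
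\end{align*}
By \eqref{eq:model} with increment $-v$,
\[
-2\lambda\langle g,v\rangle-\lambda\langle v,Bv\rangle\le2\lambda\big(f(Y)-f(X)+\delta\big)+\tfrac\lambda2|v|^2 .
\]
We take expectations and add \eqref{eq:cost}. The left-hand side in the lemma is then at most
\[
(1+\lambda/2)W_2^2(\bar\mu,\rho)+2\lambda\Big[\int f\,\dee\rho-\int f\,\dee\bar\mu+\delta+\lambda R^2+s\kappa\Big].
\]
It remains to apply \eqref{eq:evi} and the identity $\KL(\rho|\pi)=\KL(\rho|\gamma)+\int f\,\dee\rho+\log Z_f$, together with the same identity for $\bar\mu$. \qed

\subsection*{Proof of Proposition~\ref{prop:transport}}
Jensen's inequality gives $\log Z_f\ge-\int f\,\dee\gamma$, and so $\KL(\rho|\gamma)\le\KL(\rho|\pi)+RW_2(\gamma,\rho)$. By \eqref{eq:T2} and $2RW_2\le2R^2+\frac12W_2^2$,
\begin{equation}\label{eq:start}
W_2^2(\gamma,\rho)\le4\KL(\rho|\pi)+4R^2 .
\end{equation}
Let $\nu^i$ be the law of $X_i$. Put $\mu^0:=\gamma$, and obtain $\mu^i$ from Lemma~\ref{lem:step} applied to $\mu^{i-1}$, $\nu^{i-1}$ and $s_i$. Define
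\[
\mathcal E_i:=\KL(\mu^i|\nu^i)+\frac{W_2^2(\mu^i,\rho)}{2s_i}.
\]
Since $s_i=(1-\lambda/2)s_{i-1}$ and relative entropy is non-negative, the lemma yields
\[
\mathcal E_i\le\mathcal E_{i-1}+\Big(\frac2{s_i}-\frac2{s_{i-1}}\Big)\big[\KL(\rho|\pi)+\delta+\lambda R^2\big]+\lambda\kappa .
\]
By \eqref{eq:schedule} we have $s_T=4$, $s_0\ge4R^2$, $\lambda R^2\le\frac18$ and $T\lambda\kappa\le4\kappa\log R+\frac18$. By \eqref{eq:start}, $\mathcal E_0\le2\KL(\rho|\pi)/s_0+\frac12$. Summing over $i$, we find
\[
\mathcal E_T\le\tfrac12\KL(\rho|\pi)+\tfrac12+\tfrac3{16}+\tfrac18+4\kappa\log R\le\tfrac12\KL(\rho|\pi)+\log M .
\]
Take $\mu:=\mu^T$. \qed

\subsection*{Proof of Corollary~\ref{cor:base}}
Put $T':=\lceil16R^4/\eps_L^4\rceil$. Apply Lemma~\ref{lem:step} with $\rho=\pi$ and $\mu=\nu=\mathrm{Law}(X_{i-1})$, and sum over $i$. By \eqref{eq:start},
\[
\frac1{T'}\sum_{i=1}^{T'}\KL\big(\mathrm{Law}(\bar X_i)\,\big|\,\pi\big)\le\frac{2R^2}{\lambda T'}+\delta+\lambda R^2\le2\eps_L^2 .
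\]
The claim follows from convexity and Pinsker's inequality. \qed

\subsection*{Proof of Proposition~\ref{prop:hyper}}
By approximation we may assume that $F$ is bounded and bounded away from zero. The Cauchy--Schwarz inequality gives
\[
(\sH F(z'))^2\le\sH(F^2)(z)\,e^{|z-z'|^2/8},\qquad z,z'\in\R^d .
\]
Let $\rho\propto(\sH F)^4\pi$, and take $\mu$ from Proposition~\ref{prop:transport}. We integrate the logarithm of this inequality against an optimal coupling of $\mu$ and $\rho$. The variational formula for relative entropy then gives
\begin{align*}
2\int\log\sH F\,\dee\rho&\le\int\log\sH(F^2)\,\dee\mu+\tfrac18W_2^2(\mu,\rho)\\
&\le\log\int\sH(F^2)\,\dee\nu_f+\log M+\tfrac12\KL(\rho|\pi).
\end{align*}
Since $\KL(\rho|\pi)=4\int\log\sH F\,\dee\rho-\log\int(\sH F)^4\,\dee\pi$, this is the claim. \qed

\subsection*{Proof of Lemma~\ref{lem:forget}}
(i) For a Borel set $E$ put $t:=\pi\sH(E)$. Proposition~\ref{prop:hyper} with $F=\one_E$ gives $t^2\le M\,\nu_f\sH(E)$. Hence
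\[
c\,\pi\sH(E)-\nu_f\sH(E)\le ct-t^2/M\le c^2M/4\le c\zeta .
\]
The claim follows from $c\pi-\nu_f\hat\sP=c\,\pi\sH(\sG-\hat\sG)+(c\,\pi\sH-\nu_f\sH)\hat\sG$.

(ii) All $L^r$ norms in this part refer to $\pi$. We kill the chain on rare events so that it maps $L^2$ to $L^\infty$.

Let $E$ be the set on which $\dee(\nu_f\sP)/\dee\pi\le1/\zeta$. Then $\pi(E^c)\le\zeta$. Put $\sQ F:=\sP(\one_EF)$. Proposition~\ref{prop:hyper} and Jensen's inequality for $\sG$ give $\|\sQ F\|_4^2\le(M/\zeta)\|F\|_2^2$ for $F\ge0$. For $r\ge2$ we have $(\sQ F)^{r/2}\le\sQ(F^{r/2})$, and so
\[
\|\sQ F\|_{2r}\le(M/\zeta)^{1/r}\|F\|_r .
\]
Iterating over $r=2,4,\dots,2^{J-1}$, we obtain
\begin{equation}\label{eq:ladder}
\|\sQ^{J-1}F\|_{2^J}\le(M/\zeta)\|F\|_2 .
\end{equation}

Let $\varrho(z,\cdot)$ be the density of $\sP(z,\cdot)$ with respect to $\pi$. The mutual information of one stationary step of $\sP$ is at most that of the channel $\sH$. Thus, by \eqref{eq:start},
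\[
\iint\varrho\log\varrho\,\dee\pi\,\dee\pi\le\int\KL(\sH(z,\cdot)|\gamma_8)\,\dee\pi(z)=\frac1{16}\int|z|^2\,\dee\pi\le\frac{2d+8R^2}{16}.
\]
As $t\log t\ge-1/e$, it follows that $\iint\varrho\log_+\varrho\,\dee\pi\,\dee\pi\le d+R^2$. By the choice of $J$, a stationary step has $\log\varrho>2^J$ with probability at most $\zeta$. Let $\sQ_0$ be the kernel with density $\varrho\one_{\{\log\varrho\le2^J\}}$. Jensen's inequality gives $\sQ_0F(z)\le e\|F\|_{2^J}$. Together with \eqref{eq:ladder},
\[
\sQ_0\sQ^{J-1}F(z)\le(eM/\zeta)\|F\|_2\qquad\text{for all }z\text{ and all }F\ge0 .
\]
By duality, $\sQ_0\sQ^{J-1}$ satisfies the required density bound. It is dominated by $\sP^J$, and a union bound under stationarity shows that $\pi\sQ_0\sQ^{J-1}$ has mass at least $1-J\zeta$.

Let $\sK(z,\cdot)$ be the minimum of the measures $\sQ_0\sQ^{J-1}(z,\cdot)$ and $\hat\sP^J(z,\cdot)$. Taking this minimum removes a mass of at most $\|\sP^J(z,\cdot)-\hat\sP^J(z,\cdot)\|_+\le J\zeta$. Since $\pi\sK\le\pi\sP^J=\pi$, all the claims follow. \qed

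\subsection*{Proof of Proposition~\ref{prop:filter}}
\emph{Step 1: change of measure.} Put $Z_j(w):=\int e^{-f(w+z)}\,\dee\gamma_{a_j}(z)$ and
\[
\pi_j:=\frac{e^{-f(w_j+\cdot)}}{Z_j(w_j)}\,\gamma_{a_j},\qquad\varphi_j(\xi):=\frac{Z_j(w_{j-1}+\xi)}{Z_{j-1}(w_{j-1})},\qquad S_j:=\prod_{i\le j}\frac{\hat\varphi_i(\xi_i)}{\varphi_i(\xi_i)}.
\]
Both $\varphi_j$ and $\hat\varphi_j$ are positive probability densities with respect to $\gamma_{1/n}$. Let $\Q$ be the law of a run in which $\xi_j$ is drawn from $\varphi_j\gamma_{1/n}$, with all other steps unchanged. The product of the $\varphi_j(\xi_j)$ telescopes to $e^{-f(w_n)}/Z_f$. Hence $w_n$ has law $\pi_f$ under $\Q$, and the density of $\Q$ with respect to the law of the ideal run is $1/S_n=W/Z_f$. This proves the first claim.

With $c:=\zeta/M$, the second claim reads
\begin{equation}\label{eq:goal}
\Q(S_n<c/2)\le10nJ\zeta .
\end{equation}
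From now on, expectations are taken under $\Q$. Let $\mathcal G_j$ be generated by the run up to and including $\xi_j$. Then $\E S_j=1$. Given $\mathcal G_{j-1}$, the increment $\xi_j$ is independent of the particles drawn at stage $j$.

\emph{Step 2: the likelihood ratios.} Put $\pi_j':=\pi_{j-1}\sE_j$ and $\ell_j(z):=q_j(z,\xi_j)/\varphi_j(\xi_j)$. The description of $\sE_j$ after \eqref{eq:q} shows that $\pi_j'=h_j\gamma_{a_j}/Z_{j-1}(w_{j-1})$. Consequently,
\begin{equation}\label{eq:bayes}
\varphi_j=\int q_j(z,\cdot)\,\dee\pi_j'(z),\qquad\ell_j\pi_j'=\pi_j,\qquad\E[\ell_j(z)\,|\,\mathcal G_{j-1}]=1 .
\end{equation}
The function $\log q_j(z,\cdot)$ is $R$-Lipschitz, and $R^2\le n$. By Jensen's inequality and \eqref{eq:conc}, its mean under $\gamma_{1/n}$ lies in $[-\frac12,0]$. A second application of \eqref{eq:conc} gives, for all $z,z'$,
\begin{equation}\label{eq:qmom}
\int q_j(z,\cdot)^2\,\dee\gamma_{1/n}\le e^2,\qquad\int\frac{q_j(z,\cdot)^2}{q_j(z',\cdot)}\,\dee\gamma_{1/n}\le e^5 .
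\end{equation}
Since $1/\varphi_j\le\int q_j(z',\cdot)^{-1}\,\dee\pi_j'(z')$, we conclude that
\begin{equation}\label{eq:lmom}
\E\Big[\int\ell_j^2\,\dee\pi_j'\,\Big|\,\mathcal G_{j-1}\Big]\le e^5 .
\end{equation}

\emph{Step 3: the filter retains a copy of the target.} We track the deficit
\[
D_j:=\|c\pi_j-S_j\hat\pi_j\|_+ .
\]
For $j<n$, scaling by $\sqrt{a_j}$ identifies $\pi_j$ and $\hat\sP_{w_j,a_j}$ with the objects $\pi$ and $\hat\sP$ of Lemma~\ref{lem:forget} for the function $f_{w_j,a_j}$. The hypothesis on level $l+1$ supplies the condition on $\hat\sG$. So $D_0\le2c\zeta$, and there are kernels $\sK_j$ as in part (ii) of that lemma, which depend only on $w_j$. For $j=n$ we have $\pi_n=\delta_0$, all particles are at the origin, and $\sK_n(0,\cdot):=\delta_0$ has the same properties.

Fix $j\ge1$. Let $\Gamma:=S_{j-1}\hat\pi_{j-1}\sE_j$, let $\alpha$ be the minimum of the measures $c\pi_j'$ and $\Gamma$, and let $t:=\dee\alpha/\dee\Gamma\in[0,1]$. The measure $c\pi_j'-\alpha$ has mass at most $D_{j-1}$. By step (c) of the algorithm,
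\[
S_j\hat\pi_j=\frac{S_{j-1}}{N_2}\sum_i\ell_j(Y_i)\,\hat\sP^J_{w_j,a_j}(Y_i,\cdot)\ \ge\ \tilde\Gamma:=\frac{S_{j-1}}{N_2}\sum_it(Y_i)\ell_j(Y_i)\,\sK_j(Y_i,\cdot).
\]
Condition on $\mathcal G_{j-1}$ and $\xi_j$. The $Y_i$ are then independent with law $\Gamma/S_{j-1}$, so $\tilde\Gamma$ has mean $\bar\Gamma:=(\ell_j\alpha)\sK_j$. We split the deficit as
\[
D_j\le\|c\pi_j-\bar\Gamma\|_++\|\bar\Gamma-\tilde\Gamma\|_+ .
\]

For the first term, \eqref{eq:bayes} gives
\[
c\pi_j-\bar\Gamma=c(\pi_j-\pi_j\sK_j)+\big(\ell_j(c\pi_j'-\alpha)\big)\sK_j .
\]
This is a positive measure of mass at most $2cJ\zeta+\int\ell_j\,\dee(c\pi_j'-\alpha)$. By the last identity in \eqref{eq:bayes}, this bound has expectation at most $2cJ\zeta+\E D_{j-1}$.

The second term is at most the $L^2(\pi_j)$ norm of the density of $\bar\Gamma-\tilde\Gamma$. By independence and Lemma~\ref{lem:forget}(ii), its conditional second moment is at most
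\[
\frac{S_{j-1}}{N_2}\Big(\frac{eM}\zeta\Big)^2\int t^2\ell_j^2\,\dee\Gamma\le\frac{cS_{j-1}}{N_2}\Big(\frac{eM}\zeta\Big)^2\int\ell_j^2\,\dee\pi_j' .
\]
By \eqref{eq:lmom} and the choice of $N_2$, the right-hand side has expectation at most $e^7cM^2/(N_2\zeta^2)\le c^2\zeta^2$.

Altogether, $\E D_j\le\E D_{j-1}+(2J+1)c\zeta$, and therefore $\E D_n\le5nJc\zeta$. Since $S_n\ge c-D_n$, Markov's inequality gives \eqref{eq:goal}. \qed

\subsection*{Proof of Lemma~\ref{lem:is}}
For a Borel set $E$ put $\Sigma(E):=(NZ)^{-1}\sum_iW_i\one_E(X_i)$. Split each weight according to whether $W_i/Z\le\Lambda$. The average of the small parts has variance at most $\Lambda/N$. The centred average of the large parts has $L^1$ norm at most $2\E[(W/Z)\one_{\{W/Z>\Lambda\}}]$. Thus $\E|\Sigma(E)-\rho(E)|\le\Delta$, and $E=\R^d$ gives the first claim. The second follows from
\[
\Big|\frac{\Sigma(E)}{\Sigma(\R^d)}-\rho(E)\Big|\le|\Sigma(E)-\rho(E)|+|\Sigma(\R^d)-1|
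\]
by taking expectations. \qed

\subsection*{Proof of Lemma~\ref{lem:impl}}
We use the following observation several times. If positive weights are multiplied by factors in $[e^{-t},e^t]$, then the normalised weights change by at most $2t$ in total variation.

We couple the two versions one draw at a time. Suppose that they agree up to and including the particles of stage $j$. Apply Lemma~\ref{lem:is} to $N_3$ draws $\xi\sim\gamma_{1/n}$ with weights $e^{-f(w_{j-1}+\xi+Y_i)}$, and take $\Lambda=N_3^{1/3}$. By \eqref{eq:qmom},
\[
\Delta\le(2e^2+1)N_3^{-1/3}\le\tau^2 .
\]
So, except with probability $\tau$, the estimate of $h_j(Y_i)$ formed with $f$ has relative error at most $\tau$. Replacing $f$ by $\hat f$ multiplies each weight by a factor in $[e^{-\tau},e^\tau]$. Hence, except with probability $N_2\tau$, all computed values of $\log q_j(Y_i,\cdot)$ are within $4\tau$ of the true ones.

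The two draws of $\xi_j$ can be made equal except with probability $2\tau^2+2\tau\le3\tau$. Each particle of the next stage can be given the same ancestor, and hence the same position, except with probability $8\tau$. A whole run therefore agrees except with probability $12nN_2\tau$. When it agrees, the two values of $\log W$ differ by at most $5n\tau\le\eps_l/20$. The final selections then agree except with probability $10n\tau$. The total probability of failure is at most $22nN_1N_2\tau\le\eps_l/4$. \qed

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.

\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem{BDT} D.~Bartl, S.~Drapeau and L.~Tangpi. Computational aspects of robust optimized certainty equivalents and option pricing. \emph{Math. Finance} 30, 2020.

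\bibitem{BM} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.} 44, 2019.

\bibitem{BGL} S.~Bobkov, I.~Gentil and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80, 2001.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BP} G.~Brigati and F.~Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.

\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.

\bibitem{DM} P.~Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem{DRPS} \emph{Distributionally robust posterior sampling: a variational approach}. arXiv:2612.18049.

\bibitem{DUC} R.~Dixit, P.~Upadrashta and A.~Cloninger. Riemannian ascent--descent for nonconvex nonconcave minimax landscapes. arXiv:2609.14141.

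\bibitem{DMM} A.~Durmus, S.~Majewski and B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem{EMS} A.~El Alaoui, A.~Montanari and M.~Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. In \emph{FOCS}, 2022.

\bibitem{Eldan13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.

\bibitem{Eldan18} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.

\bibitem{GLR} R.~Ge, H.~Lee and A.~Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. In \emph{NeurIPS}, 2018.

\bibitem{GLL} S.~Gopi, Y.~T.~Lee and D.~Liu. Private convex optimization via exponential mechanism. In \emph{COLT}, 2022.

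\bibitem{HZ} Y.~He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. In \emph{COLT}, 2025.

\bibitem{HZDMZ} X.~Huang, D.~Zou, H.~Dong, Y.-A.~Ma and T.~Zhang. Faster sampling without isoperimetry via diffusion-based Monte Carlo. In \emph{COLT}, 2024.

\bibitem{KLR} F.~Koehler, H.~Lee and A.~Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In \emph{COLT}, 2022.

\bibitem{KLV} F.~Koehler, H.~Lee and T.-D.~Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.

\bibitem{KM} I.~Kontoyiannis and S.~Meyn. Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196.

\bibitem{LST} Y.~T.~Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.

\bibitem{LKMX} W.~Liu, M.~Khan, G.~Mancino-Ball and Y.~Xu. A stochastic smoothing framework for nonconvex-nonconcave minEmax problems with applications to Wasserstein distributionally robust optimization. arXiv:2502.17602.

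\bibitem{MEK} P.~Mohajerin Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Math. Program.} 171, 2018.

\bibitem{NRRV} E.~Naldi, M.~Rando, L.~Rosasco and S.~Villa. Langevin for nonconvex optimization: exact, inexact and zeroth-order. arXiv:2607.22353.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{NNZ} A.~Neufeld, M.~Ng Cheng En and Y.~Zhang. Robust SGLD algorithm for solving non-convex distributionally robust optimisation problems. arXiv:2403.09532.

\bibitem{RRT} M.~Raginsky, A.~Rakhlin and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In \emph{COLT}, 2017.

\bibitem{SNVD} A.~Sinha, H.~Namkoong, R.~Volpi and J.~Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571.

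\bibitem{Tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.

\bibitem{Vav} S.~Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.} 57, 1992.

\bibitem{Wang} F.-Y.~Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109, 1997.

\bibitem{WT} M.~Welling and Y.~W.~Teh. Bayesian learning via stochastic gradient Langevin dynamics. In \emph{ICML}, 2011.

\bibitem{ZADS} Y.~Zhang, \"O.~D.~Akyildiz, T.~Damoulas and S.~Sabanis. Nonasymptotic estimates for stochastic gradient Langevin dynamics under local conditions in nonconvex optimization. \emph{Appl. Math. Optim.} 87, 2023.

\end{thebibliography}

\end{document}
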